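# Loop corrections gain one loop at a time

Claude

*Autonomous unpublished manuscript*

## Abstract

Mooij and Kappen observed that a cavity based loop correction roughly squares the error of Belief Propagation (BP). We prove a law that accounts for this observation and extends it to all orders. We give a loop correction for factor graphs with positive factors whose cost does not grow exponentially with the size of the Markov blankets. After $k$ corrections of BP, the error of a marginal is controlled by the chance that a branching walk on the graph closes $k+1$ independent loops. The bound holds on every graph and for arbitrary local fields, under a spectral condition that reaches the uniqueness threshold for Ising models on regular graphs. On random regular graphs with $N$ variables, the mean error is $O(N^{-(k+1)})$ at cost $O(N^{k+1}\log N)$. This is the rate predicted by Rizzo, Wemmenhove and Kappen, and we show that it is sharp. For pairwise models with interactions of order $1/d$ on arbitrary graphs of degree $d$, the maximum error is $O(d^{-(k+1)})$. Thus each correction raises the exponent by one, and the first one squares the error. We also prove the rate $N^{-2}$ for the original algorithm of Mooij and Kappen.

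## 1. Introduction

Belief Propagation computes the marginals of a graphical model exactly if the factor graph is a tree (Pearl, 1988). Much work has gone into correcting it on graphs with loops. One approach writes the correction as a series indexed by loops and truncates it (Chertkov and Chernyak, 2006; Gómez et al., 2007). Expansions of this kind have rigorous error bounds when the loop weights decay fast enough (Midha et al., 2026). A second approach is due to Montanari and Rizzo (2005). It removes a node, estimates the dependence among its former neighbours by running an approximate method on the remaining *cavity network*, and feeds the estimate back into the message passing equations. This treats loops of all lengths at once and can be applied recursively.

Two quantitative claims have been made about the second approach. Mooij and Kappen (2006) extended it to general factor graphs and found numerically that it roughly squares the error. Rizzo et al. (2006) argued that on sparse random graphs the $k$-th level of the recursion has error $O(N^{-(k+1)})$ and cost about $N^{k+1}$. As far as we know, neither claim has been proved. The known exactness results concern graphs with few loops, whereas these graphs have order $N$ independent loops. Mooij and Kappen also asked for a general implementation that can handle large Markov blankets, and for a corrected normalizing constant.

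In this article we address these questions in the regime where BP is a contraction. We write the exact marginals as the solution of the BP equations with additive defects, and we estimate the defects on cavity networks. Applying this correction $k$ times to BP gives a method $\mathrm{LC}_k$. Our main result is that its error at a variable $i$ is at most

$$C\;\mathbb E\big[\,|T_i|^{\nu}\,;\ T_i\text{ covers at least }k+1\text{ independent loops}\,\big].$$

Here $T_i$ is a percolation cluster on the computation tree of $i$. For an Ising model, an edge is open with probability $\tanh|J_{ij}|$. The constants $C$ and $\nu$ do not depend on the graph or the local fields. The rates in the abstract follow by estimating this expectation.

Polynomial time approximation in this regime is known by other means (Weitz, 2006; Patel and Regts, 2017), recently without a bound on the degree (Yin and Zhang, 2026). The exponents in those running times depend on the distance to the uniqueness threshold. On random regular graphs, $\mathrm{LC}_k$ computes all $N$ marginals with mean error $O(\varepsilon)$, where $\varepsilon=N^{-(k+1)}$, in time $O(\varepsilon^{-1}\log N)$ at every fixed distance from the threshold. Averaging independent samples takes time of order $N\varepsilon^{-2}$. For homogeneous antiferromagnetic models on random regular graphs, approximate counting is possible well beyond uniqueness (Bencs et al., 2026; Chen et al., 2026). Our bounds stop at uniqueness, but they allow the fields and couplings to be chosen after seeing the graph.

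Section 2 defines the correction and proves the general bound. Section 3 derives the rates for specific model classes, and Section 4 discusses their scope. The Appendix analyses the original algorithm of Mooij and Kappen.

## 2. Theory

### 2.1 Graphical models and factor graphs

Consider $N$ variables, each taking at most $q$ values, and a totally ordered set $\mathcal F$ of factors. A factor $I$ involves between $2$ and $r$ distinct variables, and we also write $I$ for the set of these variables. Let $N_i$ be the set of factors that involve $i$, and let $G$ be the bipartite factor graph. We study

$$P(x)=\frac1Z\exp\Big(\sum_i\theta_i(x_i)+\sum_{I\in\mathcal F}\lambda_I(x_I)\Big).\tag{1}$$

The local fields $\theta_i$ are arbitrary real functions. Each factor has a strength $\beta_I\in(0,\beta]$, and $\lambda$ is *admissible* if $\max|\lambda_I|\le\beta_I$ for all $I$. In an Ising model, $x_i=\pm1$ and $\lambda_{ij}=J_{ij}x_ix_j$.

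We work with log-marginals $h_i=\log P(x_i)$. These and all messages are taken modulo additive constants, with norm $\|h\|=\max h-\min h$. We write $[h]$ for the distribution proportional to $e^h$. For an estimate $\hat h_i$, the norm $\|\hat h_i-h_i\|$ bounds the error in each log-probability. It also bounds

$$\mathrm{err}_i:=\max_{x_i}\big|[\hat h_i](x_i)-P(x_i)\big|.$$

Put $p_I=\tanh\beta_I$ if $|I|=2$, and $p_I=2\tanh\beta_I$ otherwise. Let $\Gamma$ be the matrix indexed by the pairs $(I,i)$ with $i\in I$, whose entry at $((I,i),(K,j))$ is $p_I$ if $j\in I\setminus i$ and $K\in N_j\setminus I$, and zero otherwise.

**Definition 2.1.** The model is *subcritical* if all $p_I\le1$ and the spectral radius of $\Gamma$ is less than $1$.

For Ising models this is the condition of Mooij and Kappen (2007) for convergence of BP. It is preserved when factors are deleted. The spectral condition holds if

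$$\sum_{K\in N_i\setminus I}(|K|-1)\,p_K\le\alpha<1\qquad\text{for all }i\text{ and }I\in N_i,\tag{2}$$

because $\Gamma$ then multiplies each entry of the positive vector $((|I|-1)p_I)$ by at most $\alpha$. For an Ising model of degree $d$ with all $\beta_I=\beta$, condition (2) is the tree uniqueness condition $(d-1)\tanh\beta<1$.

We use two operations that change $\lambda$ but keep the graph. *Switching off* $K$ replaces $\lambda_K$ by $0$. *Fixing* $x_v=a$ in $K$ replaces $\lambda_K$ by $\lambda_K(a,x_{K\setminus v})$, viewed as a function of $x_K$. To *clamp* $v$ is to fix it in all its factors; this conditions the other variables on $x_v=a$. A composition of these operations is a *modification*. It acts linearly on each $\lambda_K$ separately and does not increase $\max|\lambda_K|$.

### 2.2 Cavity networks and loop corrections

Let $G\setminus I$ be the cavity network obtained by deleting the factor $I$. For $i\in I$ we define three exact quantities:

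- $u_{i\to I}$ is the log-marginal of $i$ in $G\setminus I$;
- $m^+_{I\to i}(a)=\log\mathbb E[e^{\lambda_I}\mid x_i=a]$, with the expectation taken in $G\setminus I$;
- $m_{I\to i}(a)$ is the same expression after switching off all $K\in N_i$ with $K>I$.

Adding a factor $I$ to a network multiplies the marginal of $i$ by $\mathbb E[e^{\lambda_I}\mid x_i]$, up to normalization. Adding $I$ alone, or adding the factors of $N_i$ in order, gives

$$h_i=u_{i\to I}+m^+_{I\to i},\qquad h_i=\theta_i+\sum_{I\in N_i}m_{I\to i}.\tag{3}$$

List $I\setminus i$ as $j_1,\dots,j_n$. By the product rule for probabilities, both $m_{I\to i}(a)$ and $m^+_{I\to i}(a)$ have the form

$$\log\sum_{x_{I\setminus i}}e^{\lambda_I(a,\,x_{I\setminus i})}\prod_{t=1}^n[y_{j_t,c_t}](x_{j_t}).\tag{4}$$

Here $y_{j,c}$ is the log-marginal of $j$ in $G\setminus I$ after the modification $c$. The modification $c_t$ clamps $i,j_1,\dots,j_{t-1}$ to their values in the sum. In the case of $m_{I\to i}$ it also switches off the later factors in $N_i$.

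Let $y^I$ be the list of all these log-marginals, for all $i\in I$, together with the unmodified ones $y_{j,0}=u_{j\to I}$. Its length is bounded in terms of $q$ and $r$. The following property will be essential:

> In each entry $y_{j,c}$, the modification $c$ changes only factors that involve a variable of $I\setminus j$.

Write $\mu_{I\to i}(y^I)$ and $\mu^+_{I\to i}(y^I)$ for the two expressions (4), regarded as functions of independent entries. Let

$$F_{I\to i}(u)(a)=\log\sum_{x_{I\setminus i}}e^{\lambda_I(a,\,x_{I\setminus i})}\prod_{j\in I\setminus i}[u_j](x_j)$$

be the BP update. Define the *defects*

$$A_{I\to i}(y)=\mu_{I\to i}(y)-F_{I\to i}(y_{\cdot,0}),\qquad B_{i\to I}(y)=\mu_{I\to i}(y)-\mu^+_{I\to i}(y).\tag{5}$$

Both vanish if $y_{j,c}=y_{j,0}$ for all $j$ and $c$. By (3), the exact messages solve

$$m_{I\to i}=F_{I\to i}(u_{\cdot\to I})+A_{I\to i},\qquad u_{i\to I}=\theta_i+\sum_{K\in N_i\setminus I}m_{K\to i}+B_{i\to I}\tag{6}$$

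when the defects are evaluated at the exact $y^I$.

A *method* $\mathcal M$ assigns estimates $\hat h_i$ to every subcritical model, and is smooth in $\lambda$ on the admissible set. We correct it as follows.

> **Algorithm $\mathrm{LC}(\mathcal M)$.**
> 1. For each factor $I$, run $\mathcal M$ on the required modifications of $G\setminus I$ to obtain an estimate $\hat y^I$.
> 2. Evaluate the defects (5) at $\hat y^I$.
> 3. Iterate (6) to convergence, keeping the defects fixed.
> 4. Return $\hat h_i=\theta_i+\sum_{I\in N_i}m_{I\to i}$.

Let $\mathrm{LC}_{-1}$ be the trivial method $\hat h_i=\theta_i$, and put $\mathrm{LC}_k=\mathrm{LC}(\mathrm{LC}_{k-1})$. The trivial method produces zero defects, so $\mathrm{LC}_0$ is BP.

**Lemma 2.2.** *Let $\Lambda(\lambda,w)=\log\sum_x[w](x)e^{\lambda(x)}$ on a set of at most $q^r$ points, and let $|\lambda|,|\lambda'|\le\beta_I$.*

*(a) Each derivative of $\Lambda$ of positive order with respect to $(\lambda/\beta_I,w)$ is $O(p_I)$, uniformly in $w$.*

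*(b) The derivative of $\Lambda(\lambda,w)-\Lambda(\lambda',w)$ in a direction $\delta w$ is at most $\tanh\beta_I\,\|\delta w\|$ in absolute value.*

**Proof.** We use the standard bound $\tanh(\|w-w'\|/4)$ on the total variation distance between $[w]$ and $[w']$. The derivative in (b) is the difference of the means of $\delta w$ under $[w+\lambda]$ and $[w+\lambda']$, and $\|\lambda-\lambda'\|\le4\beta_I$.

In (a), a derivative in $w$ alone is a difference between joint cumulants of indicator variables under $[w+\lambda]$ and under $[w]$. Cumulants are polynomials in the probabilities, so this difference is $O(p_I)$. Any other derivative is a cumulant times a positive power of $\beta_I$, and $\beta_I\le(\beta/\tanh\beta)\,p_I$. ∎

The derivatives of $y\mapsto\log[y]$ of positive order are bounded. Hence (a) also holds for $F$, $A$ and $B$. By (b),

$$\|F_{I\to i}(u)-F_{I\to i}(u')\|\le p_I\sum_{j\in I\setminus i}\|u_j-u'_j\|.$$

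So if $\xi$ is the vector of distances between two sets of messages $m$, one parallel sweep of (6) leaves distances at most $\Gamma\xi$. For any defects, (6) therefore has a unique solution and the iteration converges to it. The solution is smooth by the implicit function theorem, so $\mathrm{LC}(\mathcal M)$ is again a method.

The algorithm makes $O(|\mathcal F|)$ calls to $\mathcal M$, and a sweep costs $O(|\mathcal F|)$, whatever the degrees. Under (2), stopping after $n$ sweeps changes the output by $O(\alpha^n)$, and an error $\eta$ in the $\hat y^I$ changes it by $O(\eta)$. Thus $\mathrm{LC}_k$ can be evaluated to precision $\eta$ in $O(|\mathcal F|^{k+1}\log(1/\eta))$ operations, counting exponentials and logarithms as single operations.

### 2.3 Counting loops on the computation tree

The computation tree of a node $v$ of $G$ is the tree of non-backtracking walks that start at $v$. Declare each copy of a factor $K$ in this tree *open* with probability $p_K$, independently. Copies of variables are always open. Let $T_v$ be the open cluster of the root, and let $|T_v|$ be one plus the number of its factor nodes. In a subcritical model, $T_v$ is a subcritical multitype branching process, so $|T_v|$ has finite moments.

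The *trace* $\operatorname{tr}T_v$ is the image of $T_v$ in $G$. It is connected, and with each factor it contains all variables of that factor. For a graph $H$, let $\operatorname{cyc}H$ be its number of independent loops: edges minus nodes plus components. For a list $S$ of factors, define

$$W_v(S,\ell)=\mathbb E\big[\,|T_v|^\nu\,;\ \text{the root is open},\ S\subseteq\operatorname{tr}T_v,\ \operatorname{cyc}\operatorname{tr}T_v\ge\ell\,\big].\tag{7}$$

We write $W_v^{\setminus I}$ for this weight in $G\setminus I$.

The exponent $\nu$ is suppressed in the notation. We write $X\preceq Y$ if, given the exponents in $X$, we have $X\le CY$ for some constant $C$ and some choice of the exponents in $Y$. These may depend on $q,r,\beta$, on the number of derivatives or terms involved, and on the constants of the method being corrected. They never depend on the graph, $\theta$ or $\lambda$.

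**Lemma 2.3.** *The weights obey the following rules.*

*(i) Deleting factors does not increase $W_v$. For $j\in I$ we have $W_I\le W_j$. Moreover, $\sum_{K\in\mathcal F}W_v(S\cup\{K\},\ell)\preceq W_v(S,\ell)$.*

*(ii) Summing over all $n\ge0$ and all non-backtracking walks $i,I_1,i_1,\dots,I_n,i_n,I$ from $i$ to a factor,*
$$\sum p_{I_1}\cdots p_{I_n}\,W_I(S,\ell)\preceq W_i(S,\ell).$$

*(iii) Let $j_1,\dots,j_n\in I$, $S=\{I\}\cup\bigcup_tS_t$ and $\ell=\max_t\ell_t$, with $\ell=0$ if $n=0$. Then*
$$p_I\prod_tW_{j_t}(S_t,\ell_t)\preceq W_I(S,\ell).$$

*(iv) If, in (iii), some $S_t$ contains a factor that involves a variable of $I\setminus j_t$, then*
$$p_I\prod_tW^{\setminus I}_{j_t}(S_t,\ell_t)\preceq W_I(S,\ell+1).$$

**Proof.** Changing the root of a computation tree gives the computation tree of the new root. The computation tree of a subgraph is a subtree. We may therefore realize all clusters in one percolation. The integrands in (7) are non-negative and increasing in the set of open nodes. For such functions, the inequality of Harris (1960) states that $\mathbb Ef\,\mathbb Eg\le\mathbb E(fg)$.

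Rule (i) follows from inclusion of clusters, and from the fact that the trace has fewer than $|T_v|$ factors.

The walks in (ii) correspond to the factor nodes $\tilde I$ of the computation tree of $i$. The product of the $p$'s is the probability that the nodes between the root and $\tilde I$ are open. By Harris' inequality, the summand is at most the expectation defining $W_i(S,\ell)$, restricted to the event $\tilde I\in T_i$. Summing over $\tilde I$ raises $\nu$ by at most one.

In (iii), $p_I$ is the probability that the root $I$ is open. On that event $T_I$ contains the clusters of its neighbours, so Harris' inequality gives the claim.

For (iv) we argue in the same way. On the intersection of the events, the union of the traces is a subgraph of $G\setminus I$ with at least $\ell$ independent loops, and it connects two distinct variables of $I$. Adding $I$ closes at least one more loop. ∎

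For a list $S=(K_1,\dots,K_n)$, possibly with repetitions, let $\partial_S$ denote any mixed directional derivative in $\lambda$ whose $t$-th direction changes only $\lambda_{K_t}$ and has maximum norm at most $\beta_{K_t}$. A modification maps such directions to such directions. Bounds on $\partial_S$ that hold for all admissible $\lambda$ therefore survive composition with a modification.

**Definition 2.4.** A method has *order* $\ell$ if, on all subcritical models,
$$\|\partial_S(\hat h_i-h_i)\|\preceq W_i(S,\ell)$$
for every variable $i$ and every list $S$, including the empty list.

We will use the chain rule in the following form. Suppose that all derivatives of positive order of $\Phi(\lambda_I/\beta_I,y)$ are $O(p_I)$, and that $y$ depends on $\lambda$. For nonempty $S$, the derivative $\partial_S\Phi$ is the *linear term* $D_y\Phi[\partial_Sy]$ plus a bounded number of *lower terms*. Each lower term has size
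$$O(p_I)\prod_t\|\partial_{S_t}y_t\|,$$
where the $y_t$ are entries of $y$. The $S_t$ are disjoint nonempty proper sublists of $S$ that together contain every entry of $S$ other than $I$.

The next lemma is a tree decay bound for truncated correlations, in the tradition of Duneau et al. (1973). Its proof uses the telescoping identity of Weitz (2006). For an earlier use of percolation to bound dependence in Markov fields, see van den Berg and Maes (1994).

**Lemma 2.5.** *The trivial method has order $0$. In particular, $\|\partial_Sh_i\|\preceq W_i(S,0)$ for nonempty $S$.*

**Proof.** For the empty list,
$$\|h_i-\theta_i\|\le2\sum_{I\in N_i}\beta_I\preceq\sum_{I\in N_i}p_I\le\mathbb E|T_i|.$$

For nonempty $S$ we use induction on its length. Let $X(i,G)$ be the supremum of $\|\partial_Sh_i\|$ over admissible $\lambda$ and permitted directions. It is zero if $S$ contains a factor absent from $G$. Changing $x_i$ from $b$ to $a$ in one factor at a time gives

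$$h_i(a)-h_i(b)=\theta_i(a)-\theta_i(b)+\sum_{I\in N_i}\Big(\Lambda(\lambda_I(a,\cdot),w_I)-\Lambda(\lambda_I(b,\cdot),w_I)\Big).\tag{8}$$

Here $w_I$ is the logarithm of the law of $x_{I\setminus i}$ in $G\setminus I$, with $x_i$ fixed to $a$ in the earlier factors of $N_i$ and to $b$ in the later ones.

As in (4), $w_I$ is a sum of terms $\log[y_{j,c}](x_j)$, one for each $j\in I\setminus i$. Suppose that each $y_{j,c}$ varies by at most $\delta_j$ in norm. Then $w_I$ varies by at most $\delta_j$ if $I=\{i,j\}$, and by at most $2\sum_j\delta_j$ in general. This is the reason for the factor $2$ in $p_I$.

Apply $\partial_S$ to (8). Lemma 2.2(b) bounds the linear terms. The induction hypothesis and rules (i) and (iii) bound the lower terms. We obtain

$$X(i,G)\le\sum_{I\in N_i}\Big(C\,W_I(S,0)+p_I\sum_{j\in I\setminus i}X(j,G\setminus I)\Big).$$

Iterate this inequality. The iteration ends because each step deletes a factor, and it generates only non-backtracking walks. Rules (i) and (ii) complete the proof. ∎

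### 2.4 Each correction gains one loop

**Theorem 2.6.** *If $\mathcal M$ has order $\ell\ge0$, then $\mathrm{LC}(\mathcal M)$ has order $\ell+1$.*

**Proof.** We first bound the error in the defects and then follow it through (6).

*Step 1: the defects.* Fix a factor $I$, write $y=y^I$ and $\hat y=\hat y^I$, and let $\Phi$ be one of the defects (5) at $I$. For nonempty $S$, Lemma 2.5 and the hypothesis show that $\partial_Sy_{j,c}$ and $\partial_S\hat y_{j,c}$ have norm $\preceq W_j^{\setminus I}(S,0)$. The chain rule and rule (iii) give

$$\|\partial_S\Phi(y)\|+\|\partial_S\Phi(\hat y)\|\preceq W_I(S,0)\qquad(S\text{ nonempty}).\tag{9}$$

We claim that for every $S$,

$$\|\partial_S(\Phi(\hat y)-\Phi(y))\|\preceq W_I(S,\ell+1).\tag{10}$$

Put $z_{j,c}=y_{j,c}-y_{j,0}$, and define $\hat z$ likewise. Let $\mathcal K_j$ be the set of factors of $G\setminus I$ that involve a variable of $I\setminus j$. The modification $c$ changes only these factors. So for any smooth function $g$ of the parameters of $G\setminus I$,

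$$g(c\lambda)-g(\lambda)=\sum_{K\in\mathcal K_j}\int_0^1Dg\big((1-s)\lambda+s\,c\lambda\big)\big[(c\lambda-\lambda)_K\big]\,ds.$$

The argument of $Dg$ is admissible, and the direction has maximum norm at most $2\beta_K$. When we apply $\partial_S$, either all derivatives act on $Dg$, or exactly one acts on the direction. In the latter case $K$ occurs in $S$. In both cases the resulting derivative of $g$ involves exactly the factors $S\cup\{K\}$. Take for $g$ first the exact log-marginal of $j$, and then the error of $\mathcal M$ at $j$. This gives

$$\begin{aligned}\|\partial_Sz_{j,c}\|&\preceq\sum_{K\in\mathcal K_j}W_j^{\setminus I}(S\cup\{K\},0),\\ \|\partial_S(\hat z_{j,c}-z_{j,c})\|&\preceq\sum_{K\in\mathcal K_j}W_j^{\setminus I}(S\cup\{K\},\ell).\end{aligned}\tag{11}$$

Use $(y_{\cdot,0},z)$ as coordinates for $y$. Since $\Phi$ vanishes at $z=0$, we have $\Phi(y)=\Psi(y)[z]$ with $\Psi=\int_0^1D_z\Phi(y_{\cdot,0},sz)\,ds$. Put $\Psi'=\int_0^1D_y\Psi(y+s(\hat y-y))\,ds$. Then

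$$\Phi(\hat y)-\Phi(y)=\Psi(\hat y)[\hat z-z]+\Psi'(y,\hat y)[\hat y-y,\;z].\tag{12}$$

The functions $\Psi$ and $\Psi'$ are $O(p_I)$, and so are all their derivatives.

Apply $\partial_S$ to (12), and insert (11), Lemma 2.5 and the hypothesis. We get a bounded number of terms. Each is bounded by a single sum, over $K\in\mathcal K_j$ for some $j\in I$, of $O(p_I)$ times a product of weights $W^{\setminus I}$ rooted at variables of $I$. Each product has the following properties:

- Its lists contain every entry of $S$ other than $I$.
- One weight has loop count $\ell$. It comes from $\hat z-z$ or from $\hat y-y$.
- One weight is rooted at $j$ and has $K$ in its list. It comes from $\hat z-z$ or from $z$.

By rule (iv), the summand is $\preceq W_I(S\cup\{K\},\ell+1)$. Summing over $K$ by rule (i) proves (10).

*Step 2: the fixed point.* Solve (6) with the defects $(1-s)\Phi(y)+s\,\Phi(\hat y)$, where $0\le s\le1$. The resulting $h_i(s)$ is exact at $s=0$, and at $s=1$ it is the output of $\mathrm{LC}(\mathcal M)$.

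Let $\partial=\partial_S\partial_s^e$ with $e\in\{0,1\}$ and $|S|+e\ge1$, and put $\ell'=e(\ell+1)$. We show by induction on $|S|+e$ that

$$\|\partial u_{i\to I}\|+\|\partial h_i(s)\|\preceq W_i(S,\ell').$$

By (9) and (10), applying $\partial$ to a defect at $I$ gives a quantity of norm $\preceq W_I(S,\ell')$. The lower terms of $\partial F_{I\to i}$ obey the same bound, by the induction hypothesis and rule (iii). Here we treat $\partial_s$ as one more entry of the list; if $e=1$, it acts on one of the $u$'s in each term. The linear term has norm at most $p_I\sum_{j\in I\setminus i}\|\partial u_{j\to I}\|$. Hence $\xi_{I,i}=\|\partial m_{I\to i}\|$ satisfies

$$\xi\le\Gamma\xi+C\omega,\qquad\omega_{I,i}=W_I(S,\ell').$$

By subcriticality, $\xi\le C\sum_{n\ge0}\Gamma^n\omega$. Rule (ii) now gives $\sum_{I\in N_i}\xi_{I,i}\preceq W_i(S,\ell')$. This bounds $\partial h_i(s)$. It also bounds $\partial u_{i\to I}$, by (6) and $W_I\le W_i$, which completes the induction.

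Taking $e=1$ and integrating over $s$ proves the theorem. ∎

Lemma 2.5 and Theorem 2.6 give the bound announced in the introduction.

**Corollary 2.7.** *For each $k\ge0$ there are $C$ and $\nu$, depending only on $k,q,r,\beta$, such that on every subcritical model the output of $\mathrm{LC}_k$ satisfies*

$$\|\hat h_i-h_i\|\le C\,\mathbb E\big[\,|T_i|^\nu\,;\ \operatorname{cyc}\operatorname{tr}T_i\ge k+1\,\big].\tag{13}$$

*In particular, $\mathrm{LC}_k$ is exact if $G$ has at most $k$ independent loops.*

### 2.5 Differences with Mooij and Kappen (2006)

The idea of estimating cavity dependence with a cheaper method and then restoring consistency is that of Montanari and Rizzo. The use of clamping on general factor graphs follows Mooij and Kappen. Our implementation differs from theirs in two ways.

First, they remove a variable and tabulate a distribution on its Markov blanket. We remove one factor and use the telescoping identity (3). This avoids the exponential cost.

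Second, their consistency equations adjust the cavity distributions during the iteration, which changes the linearization of the update. We keep the defects fixed, so the iteration obeys the same contraction bound as BP on every graph. The price is the second term of (12), and the proof shows that this term also gains a loop.

## 3. Error rates

### 3.1 Random regular graphs

Fix $d\ge3$. Give each variable $d$ sockets and each of $dN/r$ factors $r$ sockets, and match the two sets of sockets uniformly at random. Condition on no variable occurring twice in a factor. For $r=2$, condition also on the absence of parallel factors, which gives a uniformly random $d$-regular graph. The conditioning event has probability bounded away from zero.

All factors have strength $\beta$, with common value $p=p_I$. We assume that $(d-1)(r-1)p<1$.

**Theorem 3.1.** *For each fixed $k\ge0$, the method $\mathrm{LC}_k$ satisfies*
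$$\mathbb E_G\Big[\sup_{\theta,\lambda}\mathrm{err}_i\Big]=O(N^{-(k+1)}),$$
*and this accuracy is reached for all variables in $O(N^{k+1}\log N)$ operations.*

*The exponent is sharp. Consider the Ising model with independent fields and couplings, drawn from fixed positive densities on $\mathbb R$ and on $[-\beta,\beta]$ respectively. Then $\mathbb E\,\mathrm{err}_i=\Theta(N^{-(k+1)})$.*

**Proof.** *Upper bound.* At the cost of a constant factor we may drop the conditioning. The computation tree is always the same biregular tree, so we can draw $T_i$ first and then reveal the matching along its edges, starting from the root.

There are at most $r|T_i|$ steps. The number of independent loops in the trace increases only when a newly revealed edge ends at a node that has already been visited. If $r|T_i|\le dN/2$, this has conditional probability $O(|T_i|/N)$ at each step. Hence
$$\mathbb P(\operatorname{cyc}\operatorname{tr}T_i\ge\ell\mid T_i)\le(C|T_i|^2/N)^\ell,$$
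and for larger $|T_i|$ this bound is trivial. Since $|T_i|$ has finite moments,

$$\mathbb E_G\,W_i(\emptyset,\ell)=O(N^{-\ell}).\tag{14}$$

Now apply (13). The cost was computed in Section 2.2.

*Lower bound.* Induction on $k$ shows that the output of $\mathrm{LC}_k$ at $i$ depends only on the component of $i$, and is unchanged when a zero factor is deleted. It follows that the estimated defects vanish on any edge whose removal disconnects its endpoints.

Let $H_0$ be a triangle with root $i$ and a second marked vertex $w$. Let $H_k$ consist of such a triangle and a bridge from $w$ to the root of $H_{k-1}$. Then $H_k$ has maximum degree at most $3$ and $k+1$ independent loops. We show that, for any order of the factors, there are admissible parameters for which $\mathrm{LC}_k$ is inexact at the root of $H_k$.

Consider first an isolated triangle with equal couplings, $t=\tanh J\ne0$, a small field $\eta$ at $w$, and no other fields. Up to $O(\eta^2)$, the magnetization of $i$ is $\chi\eta$ and its BP estimate is $\chi_0\eta$, where

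$$\chi=\frac{t+t^2}{1+t^3},\qquad\chi_0=\frac{t+t^2}{1-t^3}.$$

Since $\chi\ne\chi_0$, this settles $k=0$.

Suppose that we solve (6) on this triangle at field $\eta$, but with the exact defects belonging to a field $\eta'$. The result is exact if $\eta'=\eta$. It is the BP result if $\eta'=0$, because the defects then vanish by symmetry. To first order, the estimated magnetization is therefore

$$\chi_0\eta+(\chi-\chi_0)\eta'.\tag{15}$$

For $k\ge1$, choose parameters on $H_{k-1}$ for which the root magnetization $M$ differs from its estimate $\hat M$ under $\mathrm{LC}_{k-1}$. Put no fields on the new triangle, and give the bridge a small coupling $\epsilon$.

The method $\mathrm{LC}_k$ is exact on $H_{k-1}$. Its message across the bridge therefore acts on $w$ as a field $\eta=\epsilon M+O(\epsilon^2)$.

The defects on the triangle come from runs of $\mathrm{LC}_{k-1}$ in which one edge of the triangle is deleted. In these runs the other two edges and the bridge carry no defects. The runs thus perform exact inference on the remaining path, with a field $\eta'=\epsilon\hat M+O(\epsilon^2)$ at $w$. This field is irrelevant in the runs where $w$ is clamped.

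By (15), the error in the magnetization of the root is
$$(\chi-\chi_0)\,\epsilon\,(\hat M-M)+O(\epsilon^2),$$
which is nonzero for small $\epsilon\ne0$.

In a random $d$-regular graph, the expected number of copies of $H_k$ rooted at $i$ is $\Theta(N^{-(k+1)})$. The number of such copies is bounded, so one exists with probability $\Theta(N^{-(k+1)})$. Given a copy and a fixed $\delta>0$, there is a constant probability that its parameters are within $\delta$ of those just constructed, while all other edges touching it have $|J|\le\delta$. Switching off these other edges changes the error by $O(\delta)$, uniformly in $N$, by Definition 2.4 with $|S|=1$. For small $\delta$, the error is therefore bounded below on this event. ∎

The mean errors of BP, $\mathrm{LC}_1$ and $\mathrm{LC}_2$ are thus of order $N^{-1}$, $N^{-2}$ and $N^{-3}$. The first correction squares the error, and the second does not.

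The squaring also holds for LCBP, the algorithm tested by Mooij and Kappen. It consists of their Algorithm 1, initialized with Bethe free energies of clamped cavity networks.

**Theorem 3.2.** *Consider Ising models with $|J_{ij}|\le\beta$ on a random $d$-regular graph, where $(d-1)\tanh\beta<1$. LCBP always has a fixed point. There is a property $\mathcal G$ of the graph, of probability $1-O(1/N)$, such that*
$$\mathbb E_G\Big[\sup\frac1N\sum_i\mathrm{err}_i\ \Big|\ \mathcal G\Big]=O(N^{-2}).$$
*The supremum is over all fields, all admissible couplings and all fixed points of LCBP.*

The proof is in the Appendix.

### 3.2 Scaling with $d$

When the individual interactions are weak, no randomness is needed and the bound holds for every variable.

**Theorem 3.3.** *Consider a pairwise model on any simple graph that satisfies (2), and let $\kappa=\max_Ip_I$. Then $\mathrm{LC}_k$ has*
$$\max_i\|\hat h_i-h_i\|\le C\kappa^{k+1},$$
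*where $C$ depends only on $k,q,\beta,\alpha$. In particular, the error is $O(d^{-(k+1)})$ on all graphs of maximum degree $d$ with $\tanh\beta_I\le\alpha/(d-1)$, uniformly in $d$ and $N$.*

**Proof.** Put $\ell=k+1$, take $\nu$ to be an integer, and regard factors as edges. Then $|T_i|$ is the number of vertices of $T_i$. If the trace has $\ell$ independent loops, then at least $\ell$ vertices of $T_i$ have the same image as a vertex that precedes them in breadth first order.

Mark $\ell$ such vertices, their $\ell$ earlier partners, and $\nu$ arbitrary vertices. This gives $n=2\ell+\nu$ marks. The expectation in (13) is at most the sum, over all such markings of the computation tree, of the product of the $p_I$ on the subtree spanned by the root and the marks.

Group the terms by the shape of this marked subtree. There are $O((L+1)^{2n})$ shapes with $L$ edges. For each shape that occurs, fix an order in which every vertex follows its parent and each of the $\ell$ repeated vertices follows its partner. Sum over the positions of the vertices in reverse order.

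A repeated vertex has a prescribed image and contributes at most $\kappa$. Any other vertex contributes at most $\alpha$, except that the at most $n$ children of the root may contribute $1+\alpha$. The total is at most
$$C\kappa^\ell\sum_L(L+1)^{2n}\alpha^{\max(L-\ell-n,\,0)}=O(\kappa^\ell).\qquad∎$$

### 3.3 The normalizing constant

For any configuration $x$,
$$\log Z=\sum_i\theta_i(x_i)+\sum_I\lambda_I(x_I)-\sum_i\log P(x_i\mid x_1,\dots,x_{i-1}).$$
Define $\log\hat Z_k$ by estimating each conditional probability with $\mathrm{LC}_k$. Clamping preserves admissibility, so (13) applies to each of the $N$ runs.

**Corollary 3.4.** *On every subcritical model,*
$$|\log\hat Z_k-\log Z|\preceq\sum_iW_i(\emptyset,k+1).$$
*The right-hand side has mean $O(N^{-k})$ in the setting of Theorem 3.1. It is $O(N\kappa^{k+1})$ in the setting of Theorem 3.3.*

## 4. Discussion and conclusion

The accuracy of the loop correction follows an additive law: it raises the order of any method by one. An error made in a cavity network matters only when accompanied by a connection between two neighbours of the cavity, and restoring the cavity turns that connection into a new loop. BP has order one, so the first correction doubles the exponent. This gives a reason for the squaring that Mooij and Kappen saw.

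The results have limits. They require positive factors and subcriticality. They therefore do not cover the experiments with strong mixed couplings, where cancellations between signs appear to matter. The constants grow with $k$, and we have treated only fixed $k$. For $k\ge2$ the rates concern our implementation, and we have not analysed the cumulant recursion of Montanari and Rizzo. Finally, Corollary 3.4 gives a corrected $Z$, but not a free energy whose stationary points are the corrected beliefs.

A natural next step is a mean square version of (13) for couplings with random signs, with $\tanh^2J$ in place of $\tanh|J|$. Such a bound could extend the law towards the spin glass threshold.

## Appendix: The algorithm of Mooij and Kappen (2006)

We prove Theorem 3.2. Put $\tau=\tanh\beta$ and $\alpha=(d-1)\tau<1$, so that $\tau<1/2$. Constants depend only on $d$ and $\beta$. The *field* of a spin is half its log-odds, and local fields are written $\theta_ix_i$. Let $f_J(h)=\operatorname{artanh}(\tanh J\tanh h)$. The derivative $f'_J$ lies between $0$ and $\tanh J$.

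Let $\partial i$ be the set of neighbours of $i$. Let $U_i^*(x_{\partial i})$ be the logarithm of their joint law after removing $i$, and let $U_i$ be an initial approximation to it. The algorithm uses the beliefs

$$Q_i\propto\exp\Big(\theta_ix_i+\sum_{j\in\partial i}J_{ij}x_ix_j+U_i(x_{\partial i})+\sum_{j\in\partial i}g_{ji}x_j\Big).$$

Let $\mathrm{In}_{ji}$ be the field of $x_j$ under $Q_ie^{-J_{ij}x_ix_j}$, and let $\mathrm{Out}_{ji}$ be its field under $Q_je^{-J_{ij}x_ix_j}$. A fixed point is a vector $g$ with $\mathrm{In}=\mathrm{Out}$. The estimated marginal of $i$ is then its marginal under $Q_i$.

The map $g\mapsto g-\mathrm{In}(g)+\mathrm{Out}(g)$ is continuous and bounded, so a fixed point exists by Brouwer's theorem. If $U=U^*$, then $g=0$ is a fixed point and gives the exact marginals.

Let $e_i$ be the distance, in maximum norm, from $U_i-U_i^*$ to the affine functions of $x_{\partial i}$. Let $\mathcal G$ be the property that no connected subgraph with at most $3R$ edges has two independent loops. For fixed $R$, a first moment count shows that $\mathcal G$ has probability $1-O(1/N)$. Theorem 3.2 follows from (14) and the next two lemmas.

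**Lemma A.1.** *If $R$ is a sufficiently large constant and $\mathcal G$ holds, then every fixed point satisfies $\sum_i\mathrm{err}_i\le C\sum_ie_i$.*

**Proof.** All constants below are independent of $R$. Absorbing affine terms into $g$, we may assume that $|U_i-U_i^*|\le e_i$. Then $\mathrm{err}_i\le C(e_i+\sum_j|g_{ji}|)$, so it suffices to bound $\|g\|_1$. Call a cycle *short* if its length is at most $R$. By $\mathcal G$, short cycles are vertex disjoint.

*Step 1: the exact cavity distributions.* Take distinct $j,l\in\partial i$ and condition on the other neighbours. The law of $(x_j,x_l)$ in the cavity network has an effective coupling $\tilde J$ that does not depend on $\theta_l$. For a suitable value of $\theta_l$, the derivative of the field of $x_j$ with respect to $\theta_l$ equals $\tanh\tilde J$.

Differentiating (8) and iterating, as in Weitz (2006), bounds this derivative by the sum of $\tau^{\text{length}}$ over the self-avoiding paths from $j$ to $l$ that avoid $i$. Paths of length at least $R-1$ contribute $O(\alpha^R)$. A shorter path completes a short cycle through $i$, and there is at most one such cycle.

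Every Fourier coefficient of $U_i^*$ on a set containing $j$ and $l$ is an average of values $\pm\tilde J$. Hence $U_i^*=U_i^0+O(\alpha^R)$, where $U_i^0$ has the following form. If $i$ is on no short cycle, $U_i^0$ is affine. Otherwise it is affine plus $\tilde J_ix_jx_l$, where $j,l$ are the neighbours of $i$ on its cycle and $\tanh|\tilde J_i|\le\tau$.

Define $\mathrm{In}^0$ and $\mathrm{Out}^0$ using $U^0$. Changing $U_i$ by at most $\eta$ changes the associated fields by at most $\eta$. It changes their derivatives in $g$ by $O(\eta)$, since these are half differences of conditional means of spins. Thus $\xi_{ji}=|\mathrm{In}^0_{ji}(g)-\mathrm{In}^0_{ji}(0)|$ satisfies

$$\xi_{ji}\le|\mathrm{Out}^0_{ji}(g)-\mathrm{Out}^0_{ji}(0)|+\rho_{ji},\qquad\|\rho\|_1\le C\sum_ie_i+C\alpha^R\|g\|_1.\tag{16}$$

*Step 2: local inequalities.* If $i$ is on no short cycle, the local equations are those of BP, and

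$$\xi_{ij}\le\tau\sum_{l\in\partial i\setminus j}\xi_{li}+\rho_{ij}.\tag{17}$$

Now let $i$ be on a short cycle, with neighbours $j,l$ on that cycle. For its other neighbours $v$, the field $\mathrm{In}^0_{vi}$ is $g_{vi}$ plus a constant. Put $\vartheta=\theta_i+\sum_vf_{J_{iv}}(\mathrm{In}^0_{vi})$. Let $a,b$ be the coefficients of $x_j,x_l$ in $U_i^0+\sum_{n\in\partial i}g_{ni}x_n$. Then

$$\mathrm{In}^0_{ji}=a+f_{\tilde J_i}\big(b+f_{J_{il}}(\vartheta)\big),\qquad\mathrm{Out}^0_{il}=\vartheta+f_{J_{ij}}\big(a+f_{\tilde J_i}(b)\big),$$

and the same formulas hold with $(j,a)$ and $(l,b)$ exchanged. Write $\delta$ for the change between $0$ and $g$. The formulas for $\mathrm{In}^0$ give
$$|\delta a|+|\delta b|\le\frac{\xi_{ji}+\xi_{li}}{1-\tau}+C|\delta\vartheta|.$$

The difference between $a+f_{\tilde J_i}(b)$ and $\mathrm{In}^0_{ji}$ does not depend on $a$. It is $\tau$-Lipschitz in $b$, because $f'_{\tilde J_i}$ has constant sign and modulus at most $\tau$. Since $\tau\big(1+\frac{\tau}{1-\tau}\big)=\frac\tau{1-\tau}$, we obtain

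$$\xi_{ij}+\xi_{il}\le\frac{\tau}{1-\tau}(\xi_{ji}+\xi_{li})+C\sum_v\xi_{vi}+\rho_{ij}+\rho_{il}.\tag{18}$$

At every vertex, these formulas also give $\sum_n|g_{ni}|\le C\sum_n\xi_{ni}$. Hence $\xi_{iv}\le C\sum_n\xi_{ni}+\rho_{iv}$ for every neighbour $v$.

*Step 3: summation.* Let $X_{\rm cyc}$, $X_{\rm in}$ and $X_{\rm out}$ be the sums of $\xi$ over the directed edges that lie on, enter and leave short cycles. Since $\tau/(1-\tau)<1$, summing (18) and using the last inequality gives
$$X_{\rm cyc}+X_{\rm out}\le C(X_{\rm in}+\|\rho\|_1).$$

Iterate (17) backwards, stopping at edges that leave a short cycle. This shows that the sum of $\xi$ over the edges whose tail is on no short cycle is at most $(\|\rho\|_1+X_{\rm out})/(1-\alpha)$. By $\mathcal G$, a non-backtracking walk that leaves a short cycle and later enters one has more than $R$ edges. The same iteration therefore gives
$$X_{\rm in}\le\frac{\|\rho\|_1+\alpha^RX_{\rm out}}{1-\alpha}.$$

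For large $R$, these inequalities imply $\|g\|_1\le C\|\xi\|_1\le C'\|\rho\|_1$. Inserting (16), and enlarging $R$ if necessary, gives $\|g\|_1\le C\sum_ie_i$. ∎

**Lemma A.2.** *If $U_i$ is minus the Bethe free energy of the clamped cavity network, then $e_i\le C\,W_i(\emptyset,2)$ for a suitable exponent $\nu$.*

**Proof.** Clamping $\partial i$ in the cavity network leaves an Ising model on the remaining variables $v$, with fields $\theta_v+\sum_{j\in\partial i}J_{jv}x_j$. Up to a constant, $U_i-U_i^*$ is the error of the Bethe approximation to $\log Z$ for this model. It is a smooth function of $x_{\partial i}\in[-1,1]^{\partial i}$. Expanding in the Fourier basis, we see that it suffices to bound its mixed derivatives in $x_j$ and $x_l$ for $j\ne l$.

The Bethe free energy is stationary at the BP fixed point. So the derivative in $x_j$ is $\sum_vJ_{jv}(\hat M_v-M_v)$, where $\hat M_v$ and $M_v$ are the BP and exact magnetizations.

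Regard the added fields as fixed factors on the graph $G'$ obtained by deleting the edges at $i$. The derivative in $x_l$ is then a sum of derivatives $\partial_L$ over edges $L$ of $G'$ at $l$. Write $\hat M_v=\tanh\hat h$ and $M_v=\tanh h$. Then
$$|\partial_L(\hat M_v-M_v)|\le|\partial_L(\hat h-h)|+C\,|\hat h-h|\,|\partial_Lh|.$$

BP has order one. Together with Lemma 2.5 and Harris' inequality, this bounds the right-hand side by a constant times the weight $W_v(\{L\},1)$ in $G'$.

Opening the edges $\{j,v\}$, $\{i,j\}$ and $\{i,l\}$ near the root of the computation tree of $i$ has probability $\tau^3$. On the intersection of these events, the trace contains a connected subgraph of $G'$ that has a loop and contains $j$ and $l$. The two edges at $i$ close a second loop. Harris' inequality therefore bounds the weight by $\tau^{-3}W_i(\emptyset,2)$. The number of choices of $j,l,v,L$ is bounded, which proves the lemma. ∎
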